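# Scaling Optimistic Optimization to Functions of a Few Unknown Nonlinear Features: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Random embedding is a standard tool for optimizing functions of a few linear features. This paper treats $f=g\circ h$ on $[-1,1]^D$, where the $k$ features $h$ are unknown and nonlinear. We assume that the features of a uniform input have a bounded joint density, and that their $m$-th derivatives have Hilbert–Schmidt norm at most $B^m(m!)^\theta$. The derivative condition holds with $\theta=1$ for tanh networks of bounded depth and spectral norms, whatever their width.

For $\theta\le 3/2$, we prove that a parameter-free algorithm attains the rates of optimistic optimization on $g$ itself, with constants independent of $D$. This requires $g$ to be locally smooth at a maximizer that lies outside an exceptional set of prescribed small probability. When the near-optimality dimension is zero, the regret decays exponentially. For every $\theta>3/2$ and $k\ge2$, no algorithm improves on the exponent of random search uniformly in $D$, even when $g$ is a negative Euclidean distance. The main tool is a Sard-type theorem whose constant does not depend on the dimension.

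## Introduction

**Problem.** We maximize a deterministic black-box function $f$ on $\mathcal X=[-1,1]^D$. After $n$ evaluations, the *simple regret* is
$$r_n=\max_{x\in\mathcal X}f(x)-f(x(n)),$$
where $x(n)$ is the best point evaluated. Qian and Yu (2016) study functions $f(x)=g(Ux)$, where $U$ is an unknown matrix with few rows. They end by asking about functions whose effective dimension is high. We consider
$$f(x)=g(h(x)),\qquad h\colon\mathcal X\to\mathbb R^k,$$
where both $g$ and the nonlinear map $h$ are unknown, and $h(x)$ is never observed. Such a function can vary in all $D$ directions.

Random search is insensitive to $D$ here, but it is slow. For Lipschitz $g$ and a typical maximizer, it guarantees regret of order $n^{-1/k}$, whereas direct access to $g$ can give exponential convergence. We ask for which feature maps the fast rates can be reached with a budget independent of $D$.

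**Related Work.** SOO (Munos 2011) adapts to the unknown local smoothness of a function. In terms of the near-optimality dimension $d_{no}$, its successor SequOOL (Bartlett, Gabillon, and Valko 2019) has regret $e^{-\Omega(n/\log n)}$ if $d_{no}=0$, and $O((\log^2n/n)^{1/d_{no}})$ otherwise.

Wang et al. (2013) introduced random embedding for Bayesian optimization, and Qian and Yu (2016) combined it with SOO to obtain RESOO. Later work selects the embedding dimension automatically (Qian et al. 2026), learns the subspace before running SequOOL (Sunkara and Tripathy 2026), or exploits a latent subspace under convexity (Golovin et al. 2020). The hidden structure in these results is linear. Cartis, Massart, and Otemissov (2023) also treat general Lipschitz functions, with success probabilities that depend on $D$. Nonlinear features have been learned during the search, empirically (Moriconi, Deisenroth, and Kumar 2020) or with guarantees for stationary points (Sener and Koltun 2020). We know of no earlier global regret bound for unknown nonlinear features that is independent of $D$ and faster than random search.

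Our analysis needs a form of Sard's theorem. The quantitative version of Yomdin (1983) has dimension-dependent constants, and the theorem fails in Hilbert space even for polynomials (Kupka 1965). For a fixed polynomial map on Gaussian space, an absolutely continuous law forces an almost surely nondegenerate Jacobian (Kusuoka 1983; Nourdin, Nualart, and Poly 2013). Our Theorem 1 is an implication of this kind that is uniform over a non-polynomial class.

**Our Contributions.** We consider features with bounded joint density and derivatives of order $m$ bounded by $B^m(m!)^\theta$. We show that the answer changes at $\theta=3/2$.

- For $\theta\le3/2$, the Jacobian of such a map is nondegenerate at most points, uniformly in $D$ (Theorem 1).
- For $\theta\le3/2$, a random embedding therefore gives a local coordinate chart of the feature space. Our algorithm RCOO has regret $e^{-\Omega(n)}$ if $d_{no}=0$, and $O((\log^2n/n)^{1/d_{no}})$ otherwise, with any fixed confidence (Theorem 2). Here $g$ is locally smooth at its maximizer and $d_{no}$ is the near-optimality dimension of $g$. The maximizer must avoid a set of feature probability $\eta$. The constants depend on $\eta$ but not on $D$.
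- For $\theta>3/2$ and $k\ge2$, every algorithm has regret at least $n^{-1/k-o(1)}$ for some $D$, some feature map and most maximizers, although $d_{no}=0$ (Theorem 3).

Some restriction on the maximizer is necessary even for linear features, as we show after Theorem 2. Theorem 1 is proved by compactness, so the constants in Theorem 2 are not explicit.

The next two sections present the tree search and the algorithm. The section after them contains the proofs of the three theorems.

## Optimistic Optimization

Like SOO and SequOOL, our search expands the best cells at each depth of a partition tree. It is convenient to fix the number of cells per depth.

The procedure $\mathrm{Beam}(F,\mathcal Y,W,b)$ takes a function $F$ on a $d$-dimensional cube $\mathcal Y$, a width $W$ and a budget $b$. It starts with the single cell $\mathcal Y$. At each depth it splits every retained cell into $2^d$ equal cubes, evaluates $F$ at their centers, and retains the best $W$ of them (all of them if there are fewer). It stops after $b$ evaluations.

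**LEMMA 1**
*Let $\mathcal Y=Y_0\supset Y_1\supset\cdots$ be nested cells with centers $c_j$. Suppose that, for each $j\le J$, at most $W$ cells of depth $j$ have center value at least $F(c_j)$. If $J\ge1$ and $b\ge2^dWJ$, then $c_J$ is evaluated.*

*Proof.* If $Y_{j-1}$ is retained, then $c_j$ is evaluated and $Y_j$ is retained, however ties are broken. Each depth costs at most $2^dW$ evaluations. ■

## RCOO

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Hilbert–Schmidt norm of a tensor. The standard Gaussian measure on $\mathbb R^D$ is $\gamma$, and $\xi\sim\gamma$.

**DEFINITION 1 (Smooth Map)**
*For a $C^\infty$ map $F$ with values in a Euclidean space, let*
$$|F|_m=\sup_x\ \sup_{\|v\|=1}\|\nabla^m\langle v,F\rangle(x)\|.$$
*For $B,\theta\ge1$, the map is **$(B,\theta)$-smooth** if $|F|_m\le B^m(m!)^\theta$ for all $m\ge1$.*

These are Gevrey classes. They grow with $\theta$, and $\theta=1$ corresponds to analytic maps.

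**DEFINITION 2 (Feature Map)**
*Let $h\colon\mathcal X\to\mathbb R^k$, and let $\nu$ be the law of $h(x)$ for uniform $x\in\mathcal X$. We call $h$ a **$(B,\theta,\Lambda)$-feature map** if it is $(B,\theta)$-smooth and $\nu$ has a density bounded by $\Lambda$.*

The density bound excludes redundant features. The norm in Definition 1 is chosen so that composition introduces no dimension factors.

**LEMMA 2**
*If $F$ is $(B_1,\theta)$-smooth and $G$ is $(B_2,\theta)$-smooth on the range of $F$, then $G\circ F$ is $(2B_1B_2,\theta)$-smooth.*

*Proof.* Up to a permutation of indices, each term of the Faà di Bruno formula applies a tensor product of the linear maps $u\mapsto\nabla^{m_i}\langle u,F\rangle$ to $\nabla^j\langle v,G\rangle$. These maps have operator norm at most $|F|_{m_i}$. Hence
$$|G\circ F|_m\le\sum_{j=1}^m\ \sum_{\substack{m_1+\dots+m_j=m\\ m_i\ge1}}\frac{m!}{j!\prod_i m_i!}\,|G|_j\prod_i|F|_{m_i}.$$
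Since $j!\prod_im_i!\le m!$, each of the $2^{m-1}$ terms is at most $(B_1B_2)^m(m!)^\theta$. ■

An affine map with operator norm at most $B$ is $(B,1)$-smooth. So is a coordinatewise map whose scalar function satisfies $|\sigma^{(m)}|\le B^mm!$, because its derivative tensors are diagonal. By Cauchy's estimates, this covers tanh, sigmoid, softplus and GELU. Networks with these activations are therefore $(B,1)$-smooth, with $B$ depending only on the depth and the spectral norms of the weights.

The density bound is a separate condition. If $U$ has orthonormal rows, it holds for $Ux$ and for $U\tanh(x)$, with $\Lambda$ depending only on $k$ (Rudelson and Vershynin 2015). It also holds for $(x_1,\dots,x_k)$ plus any network applied to the remaining coordinates.

We now define the embedding. Let $\Phi$ be the standard normal distribution function, and let $\Psi$ apply $2\Phi-1$ to each coordinate. For $A\in\mathbb R^{D\times(d+1)}$ with independent standard Gaussian entries, set
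$$E_A(y)=\Psi(A\,e(y)),\qquad e(y)=\frac{(1,y)}{\sqrt{1+\|y\|^2}},\qquad y\in\mathbb R^d .$$
For each $y$ we have $Ae(y)\sim\gamma$, so $E_A(y)$ is uniform on $\mathcal X$. By Lemma 2, if $h$ is $(B,\theta)$-smooth on $\mathcal X$, then $h\circ\Psi$ is $(CB,\theta)$-smooth on $\mathbb R^D$ for an absolute constant $C$. Its law under $\gamma$ is $\nu$.

Algorithm 1 divides its budget among embedding dimensions $d$, cube sizes $2^{-i}$, repetitions $l$ and widths $2^w$. The outer restarts are as in RESOO.

**Algorithm 1** Optimistic Optimization with Random Charts (RCOO)

**Input:** budget $n$; number of restarts $M$.

**Procedure:**

1. Repeat Step 2 independently $M$ times.
2. For all positive integers $d,i,l$ such that $n'=n/(8Md^2i^2l^2)\ge2$:
   - Draw a new Gaussian matrix $A\in\mathbb R^{D\times(d+1)}$.
   - For $w=1,\dots,\lfloor\log_2n'\rfloor$, run $\mathrm{Beam}(f\circ E_A,[-2^{-i},2^{-i}]^d,2^w,b_w)$, where $b_w=\lfloor\frac{n'}3(w^{-2}+1/\log_2n')\rfloor$.
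3. Return the best point evaluated.

Since $\sum_{j\ge1}j^{-2}<2$, the algorithm uses at most $n$ evaluations. It uses function values only through comparisons.

## Theoretical Study

Let $f=g\circ h$, and let $z^*$ maximize $g$ on $h(\mathcal X)$. We impose the usual conditions of optimistic optimization (Munos 2011) in the feature space, and only near $z^*$.

**ASSUMPTION 1 (Local Smoothness)**
*There are $L,\alpha>0$ such that $g(z^*)-g(z)\le L\|z-z^*\|^\alpha$ for all $z\in h(\mathcal X)$ with $\|z-z^*\|\le1$.*

**ASSUMPTION 2 (Near-optimality Dimension)**
*There are $C_0>0$ and $d_{no}\ge0$ such that, for every $t\in(0,1]$, the set*
$$\{z\in h(\mathcal X):\|z-z^*\|\le1,\ g(z)\ge g(z^*)-Lt^\alpha\}$$
*can be covered by at most $C_0t^{-\alpha d_{no}}$ balls of radius $t$.*

We use three standard facts.

**(F1)** Suppose a $C^1$ map from a convex subset of $\mathbb R^q$ to $\mathbb R^q$ has derivative within $\kappa/2$, in operator norm, of a fixed matrix whose least singular value is at least $\kappa$. Then it multiplies distances by at least $\kappa/2$. The image of a ball of radius $\rho$ contains the ball of radius $\kappa\rho/2$ around the image of the center.

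**(F2)** If $u=\sum_ju_j$ is the Hermite expansion of a smooth function with bounded derivatives, then
$$\mathbb E\|\nabla^mu(\xi)\|^2=\sum_jj(j-1)\cdots(j-m+1)\,\mathbb Eu_j(\xi)^2 .$$
In particular, $\operatorname{Var}u\le\mathbb E\|\nabla u\|^2$. Also, $\mathcal Lu=\Delta u-\langle x,\nabla u\rangle$ satisfies $\mathbb E(\mathcal Lu)^2=\mathbb E\|\nabla u\|^2+\mathbb E\|\nabla^2u\|^2$.

**(F3)** The Gaussian logarithmic Sobolev inequality (Gross 1975) and Jensen's inequality give, for every nonzero Lipschitz $\varphi$,
$$\mathbb E\varphi^2\cdot\log\frac1{\gamma(\varphi\ne0)}\le2\,\mathbb E\|\nabla\varphi\|^2 .$$

### A Dimension-Free Sard Theorem

The first lemma is a quantitative form of the locality of the gradient (cf. Bouleau and Hirsch 1991). The second is an entropy estimate for the transformations studied by Ramer (1974).

**LEMMA 3**
*Let $U\colon\mathbb R^D\to\mathbb R^p$ be smooth, with $\|\nabla U\|,\|\nabla^2U\|\le K$ everywhere. For all $\delta,\epsilon>0$,*
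$$\gamma(\|U\|\le\epsilon,\ \|\nabla U\|>\delta)\le4K\epsilon/\delta^2 .$$

*Proof.* Let $\Theta(v)=\epsilon v/\sqrt{\epsilon^2+\|v\|^2}$, so that $\|\Theta\|\le\epsilon$. The Jacobian of $\Theta$ is positive semidefinite, and it is at least $2^{-3/2}I$ when $\|v\|\le\epsilon$. Integration by parts and (F2) give
$$2^{-3/2}\,\mathbb E\big[\|\nabla U\|^2\mathbf 1_{\|U\|\le\epsilon}\big]\le\mathbb E\langle\nabla(\Theta\circ U),\nabla U\rangle=-\mathbb E\langle\Theta(U),\mathcal LU\rangle\le\sqrt2K\epsilon .$$
Markov's inequality finishes the proof. ■

**LEMMA 4**
*Let $T(x)=x+\nabla u(x)$, where $u$ is smooth and $\|\nabla u\|,\|\nabla^2u\|\le\epsilon\le1/2$. For every Borel set $S$,*
$$\gamma(S)-\epsilon\le\mathbb P(T\xi\in S)\le\frac{2}{\log(1/\gamma(S))}.$$

*Proof.* The map $T$ is a diffeomorphism. By a change of variables, the relative entropy of the law of $T\xi$ with respect to $\gamma$ is
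$$\mathrm{KL}=\mathbb E\big[\langle\xi,\nabla u\rangle+\tfrac12\|\nabla u\|^2-\log\det(I+\nabla^2u)\big].$$
We have $\mathbb E\langle\xi,\nabla u\rangle=\mathbb E\operatorname{tr}\nabla^2u$, and $t-\log(1+t)\le t^2$ for $|t|\le1/2$. Thus $\mathrm{KL}\le\frac32\epsilon^2$. The lower bound follows from Pinsker's inequality. The upper bound follows from the data processing inequality, which gives $\mathbb P(T\xi\in S)\log(1/\gamma(S))\le\mathrm{KL}+\log2$. ■

**THEOREM 1**
*For all $k,B,\Lambda$ and $\eta>0$ there is $s_0>0$ with the following property. Let $D$ be arbitrary, and let $h\colon\mathbb R^D\to\mathbb R^k$ be $(B,3/2)$-smooth. If $h(\xi)$ has a density bounded by $\Lambda$, then*
$$\gamma\big(\det(\nabla h\,\nabla h^\top)<s_0\big)\le\eta .$$

The exponent $3/2$ arises as follows. Within distance $r$ of a typical degenerate point, one feature is locally determined by the others up to an error $\tau=e^{-c/r^2}$. This lets us cut the degenerate set into pieces of measure at most $\sqrt\tau$. By (F3), such pieces need energy of order $\log(1/\tau)\asymp r^{-2}$ per unit mass. We construct them with energy $o(r^{-2})$.

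*Proof.* Let $J_q$ be the Gram determinant of $\nabla h_1,\dots,\nabla h_q$, with $J_0=1$. The norm of a contraction of two tensors is at most the product of their norms. The Leibniz rule therefore gives, for $m\ge1$,
$$\|\nabla^m\langle\nabla h_a,\nabla h_b\rangle\|\le2^mB^{m+2}((m+2)!)^{3/2}\le C^m(m!)^{3/2}.$$
The Gram matrix is bounded, and its size does not depend on $D$. By Lemma 2, every $J_q$ is bounded and $(B_1,3/2)$-smooth, with $B_1=B_1(k,B)$.

Suppose the theorem fails. Then for each $N$ there is an admissible map with $\gamma(J_k<1/N)>\eta$. We suppress $N$ in the notation. Along a subsequence, $(J_0,\dots,J_k)(\xi)$ converges in law to some $(S_0,\dots,S_k)$, with $S_0=1$ and $\mathbb P(S_k=0)\ge\eta$. Hence there are $q<k$ and $s\in(0,1)$ such that
$$a:=\mathbb P(S_q>s,\ S_{q+1}=0)>0,\qquad\mathbb P(S_q=s)=0 .$$

Below, $r>0$ is small and $N$ is large in terms of $r$. The constants $c,C>0$ depend on neither. We write $o(1)$ for a quantity that vanishes when we first take $\limsup_{N\to\infty}$ and then let $r\to0$.

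*Step 1: a set on which $J_{q+1}$ is flat.* Consider the closed sets
$$G(m,\delta)=\{J_q\ge s,\ \|\nabla^jJ_{q+1}\|\le\delta\text{ for }0\le j\le m\}.$$
Weak convergence gives $\liminf_N\gamma(G(0,\delta))\ge a$ for every $\delta>0$. For $\epsilon\le\delta$, Lemma 3 applied to $\nabla^mJ_{q+1}$ gives
$$\gamma(G(m+1,\delta))\ge\gamma(G(m,\epsilon))-C_m\epsilon/\delta^2 .$$
By induction, $\liminf_N\gamma(G(m,\delta))\ge a$ for all $m$ and $\delta$. Choose $m_N\to\infty$ and $\delta_N\to0$ so slowly that $G=G(m_N,\delta_N)$ satisfies $\liminf_N\gamma(G)\ge a$.

Let $G^r=\{x:\operatorname{dist}(x,G)<r\}$. Both $J_q$ and $J_{q+1}$ are $B_1$-Lipschitz, so
$$\limsup_N\gamma(G^r)\le\mathbb P(S_q\ge s-B_1r,\ S_{q+1}\le2B_1r).$$
The right side tends to $a$ as $r\to0$. Thus
$$\gamma(G^r\setminus G)=o(1).\tag{1}$$

Put $m=\lfloor(eB_1r)^{-2}\rfloor$ and $\tau=e^{-m/2}$. Expand $J_{q+1}$ to order $m-1$ at a point of $G$. Within distance $r$, the Taylor polynomial tends to zero uniformly as $N\to\infty$. The remainder is at most $(B_1r)^m\sqrt{m!}\le e^{-m}$. Hence
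$$J_{q+1}\le2\tau^2\ \text{ and }\ J_q\ge s/2\ \text{ on }G^r,\qquad\log(1/\tau)\ge cr^{-2}.\tag{2}$$

*Step 2: retraction onto a fiber.* Write $\bar h=(h_1,\dots,h_q)$ and
$$T_wx=x+\nabla\bar h(x)^\top w,\qquad w\in\mathbb R^q .$$
If $q=0$, then $\mathbb R^q$ is a point of unit mass, and both $T_w$ and the map $R_z$ below are the identity.

On $O=\{J_q>s/2\}$, the eigenvalues of $\nabla\bar h\nabla\bar h^\top$ lie in $[c,C]$. The derivative of $w\mapsto\bar h(T_wx)$ differs from this matrix by at most $C\|w\|$. By (F1), there are constants $w_0,\ell>0$ such that, for $x\in O$, this map is injective on $\|w\|<w_0$ and covers the open ball of radius $\ell$ around $\bar h(x)$. Its Jacobian determinant lies in $[c,C]$. We take $w_0$ small enough that Lemma 4 applies to each of these maps $T_w$.

For $x\in O$ and $\|z-\bar h(x)\|<\ell$, let $w$ be the solution of $\bar h(T_wx)=z$, and set $R_zx=T_wx$. Implicit differentiation in $x$ gives $\|\nabla R_z\|_{\mathrm{op}}\le C$.

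Since $\bar h\circ R_z$ is constant, the range of $\nabla R_z(x)$ lies in the kernel of $\nabla\bar h(R_zx)$. The projection of $\nabla h_{q+1}$ onto this kernel has squared length $J_{q+1}/J_q$. By (2),
$$\|\nabla(h_{q+1}\circ R_z)(x)\|\le C\tau\qquad\text{whenever }R_zx\in G^r.\tag{3}$$

*Step 3: test functions.* Fix Lipschitz functions $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ equal $0$ below $0.6s$ and $1$ above $0.8s$. Let $\chi_2$ equal $1$ below $\ell/4$ and $0$ above $\ell/2$. Fix a smooth $\psi$ supported in $[-1,1]$ with $\int\psi^2=1$. Define
$$\chi(x,z)=\chi_1(J_q(x))\,\chi_2(\|\bar h(x)-z\|),\qquad\zeta(x)=(1-\operatorname{dist}(x,G)/r)_+ .$$
For $(z,v)\in\mathbb R^q\times\mathbb R$, let
$$\varphi_{z,v}(x)=\chi(x,z)\,\zeta(R_zx)\,\tau^{-1/2}\,\psi\!\left(\frac{v-h_{q+1}(R_zx)}\tau\right),$$
extended by zero where $R_z$ is undefined. This function is Lipschitz. In the estimates below, we fix $x$, integrate over $v$, and then substitute $z=\bar h(T_wx)$.

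First we bound the total mass from below. For a small constant $w_1$, the conditions $\|w\|\le w_1$ and $T_wx\in G$ imply $\chi(x,\bar h(T_wx))=1$. After decreasing $w_1$, Lemma 4 gives $\mathbb P(T_w\xi\in G)\ge a/2$ for these $w$. Therefore
$$\iint\mathbb E\varphi_{z,v}^2\,dz\,dv\ge c\int_{\|w\|\le w_1}\mathbb P(T_w\xi\in G)\,dw\ge c_1,\tag{4}$$
where $c_1>0$ is independent of $r$ and $N$.

Next we bound the total energy. Differentiating $\chi$ contributes at most $C$. By (3), so does differentiating the factor $\psi$. The gradient of $\zeta\circ R_z$ has norm at most $C/r$, and it vanishes almost everywhere outside $\{x:R_zx\in G^r\setminus G\}$. By (1) and Lemma 4,
$$\iint\mathbb E\|\nabla\varphi_{z,v}\|^2\,dz\,dv\le C+\frac C{r^2}\sup_{\|w\|<w_0}\mathbb P(T_w\xi\in G^r\setminus G)\le C+\frac{o(1)}{r^2}.\tag{5}$$

*Step 4: most test functions have small support.* For each $x$, the pairs $(z,v)$ with $\varphi_{z,v}(x)\ne0$ form a set of volume at most $C\tau$. Hence
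$$\mathcal H=\{(z,v):\gamma(\varphi_{z,v}\ne0)>\sqrt\tau\}$$
has volume at most $C\sqrt\tau$.

For $|t|\le1$, let $V_t=\{x:(\bar h(x),h_{q+1}(x)+\tau t)\in\mathcal H\}$. Each feature has variance at most $B^2$ by (F2). The density bound and Chebyshev's inequality give, for every $R\ge1$,
$$\gamma(V_t)\le C\Lambda\sqrt\tau\,(2R)^k+kB^2/R^2 .$$
With $R=\tau^{-1/(4k)}$, this is $o(1)$ uniformly in $t$. By Lemma 4,
$$\iint_{\mathcal H}\mathbb E\varphi_{z,v}^2\,dz\,dv\le C\sup_{\|w\|<w_0,\ |t|\le1}\mathbb P(T_w\xi\in V_t)=o(1).\tag{6}$$

Apply (F3) to each nonzero $\varphi_{z,v}$ with $(z,v)\notin\mathcal H$, and integrate. By (2) and (4)–(6),
$$cr^{-2}\,(c_1-o(1))\le C+o(1)\,r^{-2}.$$
Multiplying by $r^2$ and taking the two limits gives $cc_1\le0$, a contradiction. ■

### Regret of RCOO

We next show that a $k$-dimensional embedding gives a chart around most feature values.

**LEMMA 5**
*For all $k,B,\Lambda$ and $\eta\in(0,1)$ there are $\kappa,p>0$ and a positive integer $i$ with the following property. Let $\mathcal Y=[-2^{-i},2^{-i}]^k$. For every $D$ and every $(B,3/2,\Lambda)$-feature map $h\colon\mathcal X\to\mathbb R^k$, there is a set $Z$ with $\nu(Z)\ge1-\eta$ such that, for each $z\in Z$, the map $H=h\circ E_A$ satisfies the following with probability at least $p$:*
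$$z\in H(\mathcal Y),\qquad\frac\kappa2\|y-y'\|\le\|H(y)-H(y')\|\le\frac{\|y-y'\|}{\operatorname{diam}\mathcal Y}\quad\text{for all }y,y'\in\mathcal Y.\tag{7}$$

*Proof.* All constants depend only on $k,B,\Lambda,\eta$. Let $\tilde h=h\circ\Psi$, so that $H(y)=\tilde h(Ae(y))$.

We first bound the derivatives of $H$. Let $u=\sum_ju_j$ be the Hermite expansion of one coordinate of $\tilde h$. On the unit sphere of $\mathbb R^{k+1}$, the function $P_j(v)=u_j(Av)$ is a polynomial of degree at most $j$. Its mean square on the sphere has expectation $\mathbb Eu_j(\xi)^2$.

These polynomials form a rotation-invariant space of dimension at most $(j+1)^{k+1}$. Its reproducing kernel is constant on the diagonal, so $\sup|P_j|\le(j+1)^{(k+1)/2}\|P_j\|_{L^2}$. By Bernstein's inequality for trigonometric polynomials, each rotation derivative $v_a\partial_b-v_b\partial_a$ multiplies the supremum by at most $j$. These derivatives preserve the space and span the tangent spaces of the sphere. Consequently,
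$$\mathbb E\|P_j\circ e\|_{C^2([-1,1]^k)}\le C(j+1)^{(k+5)/2}\,(\mathbb Eu_j^2)^{1/2}.$$
By (F2), $(\mathbb Eu_j^2)^{1/2}\le Cj^{-(k+9)/2}$ for $j\ge1$. Thus $\sum_jP_j\circ e$ converges in $C^2$ almost surely. By continuity, its sum is $u(Ae(y))$. Markov's inequality gives a constant $K$ that bounds $\|\nabla H\|$ and $\|\nabla^2H\|$ on $[-1,1]^k$ with probability at least $1-\eta/5$.

Write $A=(a_0,A')$, where $a_0$ is the first column. Then $\nabla H(0)=\nabla\tilde h(a_0)A'$. Given $a_0$, this has the law of $(\nabla\tilde h\nabla\tilde h^\top)^{1/2}(a_0)$ times a $k\times k$ standard Gaussian matrix. By Theorem 1 and the bound on $\nabla\tilde h$, its least singular value is at least some $\kappa>0$ with probability at least $1-2\eta/5$.

Let $\mathcal E$ be the intersection of these two events. Choose $\rho=2^{-i}$ with $2K\rho\sqrt k\le\min\{\kappa,1\}$. On $\mathcal E$, the derivative bounds and (F1) give the inequalities in (7). They also show that $H(\mathcal Y)$ contains the ball of radius $\kappa\rho/2$ around $H(0)$.

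The law of $H(0)$ is $\nu$. By the variance bound in (F2), some ball of constant radius has $\nu$-measure at least $1-\eta/5$. Partition it into a constant number $Q$ of pieces of diameter less than $\kappa\rho/2$. Put $p=\eta/(5Q)$, and let $Z$ be the union of the pieces $V$ with $\mathbb P(\mathcal E,\ H(0)\in V)\ge p$. Then (7) has probability at least $p$ for each $z\in Z$, and
$$\nu(Z^c)\le\mathbb P(\mathcal E^c)+\eta/5+Qp\le\eta .\qquad■$$

**THEOREM 2**
*Let $h\colon[-1,1]^D\to\mathbb R^k$ be a $(B,\theta,\Lambda)$-feature map with $\theta\le3/2$, and let $\eta\in(0,1)$. There is a set $Z$ with $\nu(Z)\ge1-\eta$, independent of $g$, with the following property. Suppose $f=g\circ h$, and $g$ satisfies Assumptions 1 and 2 at a maximizer $z^*\in Z$. If $n/M\ge n_0$, then with probability at least $1-2^{-M}$ the simple regret of RCOO satisfies*
$$r_n\le\begin{cases}L\,e^{-cn/M}&\text{if }d_{no}=0,\\[2pt] CL\,\big(M\log^2n\,/\,n\big)^{1/d_{no}}&\text{if }d_{no}>0.\end{cases}$$
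*The constants $c,C,n_0$ depend only on $k,B,\Lambda,\eta,\alpha,C_0$ and $d_{no}$.*

*Proof.* Take $Z,\kappa,p,i$ from Lemma 5. In one restart, consider the embeddings with $d=k$, this $i$, and $l\le\lceil1/p\rceil$. With probability at least $1/2$, one of them satisfies (7) for $z=z^*$. With probability at least $1-2^{-M}$, this happens in some restart. Fix such an embedding. Its budget is $n'\ge cn/M$.

Let $H(y^*)=z^*$, and let $c_j$ be the centers of nested cells containing $y^*$. By (7), $H(\mathcal Y)$ lies within distance $1$ of $z^*$, and $\|H(c_j)-z^*\|\le2^{-j}$. Assumption 1 gives
$$g(H(c_j))\ge g(z^*)-L2^{-j\alpha}.$$
Every center of depth $j$ that is at least as good as $c_j$ is therefore mapped into the set in Assumption 2, with $t=2^{-j}$. The images of distinct centers are at least $\kappa2^{-i-j}$ apart. So the number of such centers is at most $C_12^{j\alpha d_{no}}$ for a constant $C_1\ge1$. By Lemma 1,
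$$r_n\le L2^{-J\alpha}\qquad\text{whenever}\quad2^w\ge C_12^{J\alpha d_{no}}\ \text{ and }\ b_w\ge2^{k+w}J .$$

If $d_{no}=0$, take a constant $w$ with $2^w\ge C_1$. Since $b_w\ge\lfloor n'/(3w^2)\rfloor$, we may take $J\ge cn'$.

If $d_{no}>0$, take the largest $w$ with $2^w\le c'n'/\log^2n'$, and let $J=\lfloor\log_2(2^w/C_1)/(\alpha d_{no})\rfloor$. Then $J=O(\log n')$ and $b_w\ge\lfloor n'/(3\log_2n')\rfloor$, so the budget condition holds for a small constant $c'$. Finally, $2^{-J\alpha}\le2^\alpha(C_1/2^w)^{1/d_{no}}$. ■

The exceptional set cannot be dropped. Let $h(x)=\langle\sigma,x\rangle/\sqrt D$ with random signs $\sigma$, and let $g(z)=(1-|z-t|)_+$ with $1\le t\le\sqrt D$. Until it sees a nonzero value, an algorithm makes the same queries as it would on $f=0$. By Hoeffding's inequality, each of these has a nonzero value with probability at most $e^{-(t-1)^2/2}$. Thus no vanishing regret bound holds uniformly over all $D$ and $z^*$.

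### Sharpness of the Exponent

Consider $g(z)=-\|z-z^*\|$. It satisfies Assumptions 1 and 2 with $L=\alpha=C_0=1$ and $d_{no}=0$, so Theorem 2 gives exponential convergence for $\theta\le3/2$. We now show that this fails for every larger $\theta$. The construction follows the idea of the tree-like singular maps of Whitney (1935) and Kaufman (1979), with a softmax selecting the branches.

**THEOREM 3**
*Let $k\ge2$ and $\theta>3/2$. There are $B,\Lambda$ and a sequence $\varepsilon_n=n^{-1/k-o(1)}$ such that, for every large $n$, there is a dimension $D$ with the following property. For every randomized algorithm with $n$ evaluations, there are a $(B,\theta,\Lambda)$-feature map $h\colon[-1,1]^D\to\mathbb R^k$ and a set $Z$ with $\nu(Z)\ge3/4$ such that, for each $z^*\in Z$, the algorithm has $r_n\ge\varepsilon_n$ on $f=-\|h-z^*\|$ with probability at least $1/2$.*

*Proof.* Write $\theta=\theta'+\kappa$ with $\theta'>1$ and $\kappa>1/2$, and fix $\beta\in(1,2\kappa)$. Since $\theta'>1$, there is a $(C,\theta')$-smooth function $\chi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Constants below depend only on $k$ and $\theta$.

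Set $b_J=\log(10n)/k$ and $b_{j-1}=b_j^{1/\beta}$, where the number of levels $J$ is chosen so that $b_1\in[2,2^\beta)$. Then $2^{\beta^{j-1}}\le b_j\le2^{\beta^j}$. Put $N_j=\lceil e^{b_j}\rceil$ and $\delta_j=2^{-j-2}$.

*Step 1: routes in the feature space.* The interval of level $0$ is $[0,1]$. An interval of level $j$ has length $\ell_j$. Its initial segment of length $\delta_j\ell_j$ is its *margin*, and the rest is its *body*. For $j<J$, the body is divided into $N_{j+1}$ equal intervals of level $j+1$. At every level, the bodies have total length at least $1/2$.

A cube of level $j$ is a product of $k$ intervals of level $j$. It is indexed by a word $a=(a_1,\dots,a_j)$ with $a_l\in[N_l]^k$. For a cube of level $J$, the product of the $k$ bodies is its *target*. A point with any coordinate in a margin lies in the interior of no target.

For a word $a$ of length $J$, define boxes $P_0^a,\dots,P_{2J+1}^a$ as follows.

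- $P^a_{2j}$ is the product of the margins of its ancestor at level $j$.
- $P^a_{2j-1}$ takes its first side from $P^a_{2j-2}$ and its other sides from $P^a_{2j}$.
- $P^a_{2J+1}$ is its target.

The box $P_i^a$ depends only on the first $j(i)=\min\{J,\lceil i/2\rceil\}$ letters. We identify each box with the coordinatewise increasing affine map from $[-1,1]^k$ onto it. *Move $i$* interpolates linearly from $P_{i-1}^a$ to $P_i^a$, and these moves form the *route* of $a$.

During move $2j-1$ the first side is a margin, and during move $2j$ the second side is a margin. This is where $k\ge2$ is used. The last move stays in the cube of $a$. Hence the route of $a$ meets the interior of no other target.

*Step 2: the feature map.* Let $\omega_i=2^{-(k+1)i}/100$, $s_0=-1$ and $s_i=s_{i-1}+\omega_i$. The input consists of $u\in[-1,1]^k$, a coordinate $x_0$, and one block of $R$ coordinates for each level $j\in[J]$ and letter $b\in[N_j]^k$.

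Let $v^j_b$ be $\sqrt{3/R}$ times the sum of the corresponding block, and define
$$p_b^j=\frac{e^{\lambda_jv_b^j}}{\sum_{b'}e^{\lambda_jv_{b'}^j}},\qquad\lambda_j=\frac{2\sqrt{2k\log N_j}}{\omega_{2j}^2}.$$
If the $v_b^j$ were independent standard Gaussians, integration by parts would give
$$\lambda_j\,\mathbb E\big(1-\max_bp_b^j\big)\le\lambda_j\,\mathbb E\sum_bp_b^j(1-p_b^j)=\mathbb E\sum_bp_b^jv_b^j\le\sqrt{2k\log N_j}.$$
By the central limit theorem, we can therefore fix $R$ so large that, for a uniform input and every $j$,
$$\mathbb E\big(1-\max_bp_b^j\big)\le\omega_{2j}^2.\tag{8}$$

For a word $a$ of any length, let $t_a=x_0+3\sum_{l\le|a|}\log p^l_{a_l}$. Define
$$h(x)=P_0(u)+\sum_{i=1}^{2J+1}\ \sum_{|a|=j(i)}\chi\!\left(\frac{t_a-s_{i-1}}{\omega_i}\right)\big(P_i^a(u)-P_{i-1}^a(u)\big).\tag{9}$$

If $t_a\ge-1$, then every $p_{a_l}^l\ge e^{-2/3}>1/2$. Thus only prefixes of the word $a^*(x)$ of maximizing letters contribute to (9). Let $T_j$ be the value of $t_a$ for its prefix of length $j$, with $T_0=x_0$.

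The $T_j$ decrease and the $s_i$ increase. So if the coefficient of move $i$ is positive, all earlier coefficients equal $1$. It follows that $h(x)=P(u)$ for a box $P$ on the route of $a^*(x)$. The position of $P$ along the route depends only on $(T_j)_j$.

*Step 3: smoothness.* The $m$-th derivative of $v\mapsto\log\sum_be^{v_b}$ is a cumulant tensor. It is a sum over partitions $\mathcal P$ of $[m]$, with coefficients $\pm(|\mathcal P|-1)!$, of products of tensors $\sum_bp_be_b^{\otimes l}$. Each such tensor has norm at most $1$, so the derivative has norm at most $2^mm!$. The linear map from a collection of blocks to its normalized sums has operator norm $\sqrt3$.

By Lemma 2, the coefficient of move $i$ in (9) is $(\Omega_j,\theta')$-smooth, where $j=j(i)$ and $\Omega_j=C^j\sqrt{b_j}$. It multiplies an affine map whose values and slopes are at most $C\ell_{j-1}$. For fixed $i$, different words give disjoint supports. Using $\Omega^m/(m!)^\kappa\le\exp(\kappa\Omega^{1/\kappa})$, we obtain
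$$|h|_m\le2^m(m!)^\theta\Big(1+C\sum_{j=1}^J\ell_{j-1}\exp\big(C^jb_j^{1/(2\kappa)}\big)\Big).$$
For $j\ge2$ we have $\ell_{j-1}\le\exp(-b_j^{1/\beta})$. Since $1/\beta>1/(2\kappa)$ and $2^{\beta^{j-1}}\le b_j\le2^{\beta^j}$, the sum is bounded independently of $n$. Hence $h$ is $(B,\theta)$-smooth for a constant $B$.

*Step 4: density.* Call move $i$ *finished* if $T_{j(i)}\ge s_i$. Let $\mathcal A_i$ be the event that move $i$ is the first unfinished move. On $\mathcal A_i$, at least one of the following holds:

- $T_{j(i-1)}\in[s_{i-1},s_{i-1}+7\omega_i]$. This has probability at most $3.5\omega_i$, because $x_0$ is uniform.
- $T_{j(i-1)}-T_{j(i)}>6\omega_i$. This requires $i=2j-1$ for some $j\le J$, and $1-\max_bp_b^j>\omega_i$. By (8), it has probability at most $\omega_i$.

Thus $\mathbb P(\mathcal A_i)\le5\omega_i$.

By exchangeability of the blocks, $a^*$ is uniform and independent of $(T_j)_j$. The vector $u$ is independent of both. Condition on a value of $(T_j)_j$ in $\mathcal A_i$, and put $j=j(i)$. The coordinates of $h$ are then independent.

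Consider one coordinate, given its ancestor interval at level $j-1$. It is uniform on one of $N_j$ equally likely intervals. For $i\le2J$, there is $t\in[0,1]$ such that these intervals have length $(1-t)\delta_{j-1}\ell_{j-1}+t\delta_j\ell_j$ and spacing $t\ell_j$.

If $t\le1/2$, the conditional density is at most $2/(\delta_{j-1}\ell_{j-1})$. If $t\ge1/2$, it is at most
$$\frac1{N_j}\Big(\frac1{\text{length}}+\frac1{\text{spacing}}\Big)\le\frac8{\delta_j\ell_{j-1}}.$$
The last bound also holds for the final move, whose intervals have disjoint interiors and length at least $\delta_J\ell_J$.

Each ancestor has probability at most $2\ell_{j-1}$. So, given $(T_j)_j$ in $\mathcal A_i$, each coordinate has density at most $16/\delta_j\le2^{i+6}$.

With probability at least $0.99$, all moves are finished. In that case $h$ is uniform on the union of the targets, which has volume at least $2^{-k}$. Altogether, $\nu$ has density at most
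$$2^k+\sum_i5\omega_i2^{k(i+6)}\le2^{6k+1}=:\Lambda .$$

*Step 5: hardness.* Let $\varepsilon_n=\ell_J/(200k)$. Since $J=O(\log\log b_J)$,
$$\log(1/\varepsilon_n)=b_J+O(Jb_J^{1/\beta})=(1+o(1))\,\frac{\log n}k .$$
Let $Z_0$ consist of the points of the targets at distance more than $\varepsilon_n$ from the boundary of their target. Then $\nu(Z_0)\ge0.99\cdot0.98>0.97$.

For a permutation $\pi$ of $[N_J]^k$, define $h_\pi$ by using $p^J_{\pi(b)}$ in place of $p_b^J$. This only permutes input coordinates, so $B$, $\nu$ and the range of $h$ are unchanged.

Fix $z^*\in Z_0$ in the target of a word $a$. The maximum of $-\|h_\pi-z^*\|$ is $0$. For a query $x$, let $b(x)$ be a block of level $J$ with the largest sum. The value at $x$ depends on $\pi$ only through $\pi^{-1}(b(x))$. By Step 1, a value of at least $-\varepsilon_n$ requires $\pi^{-1}(b(x))=a_J$.

Take $\pi$ uniformly at random. Each query reveals at most one entry of $\pi^{-1}$. Hence $n$ adaptive queries find the required entry with probability at most $n/N_J^k\le0.1$.

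Averaging over $z^*$, there is a fixed $\pi$ with $\int_{Z_0}\mathbb P(r_n<\varepsilon_n)\,d\nu(z^*)\le0.1$. By Markov's inequality, the integrand exceeds $1/2$ on a set of measure at most $0.2$. Removing that set from $Z_0$ gives $Z$, and $h_\pi$ is the required feature map. ■

The exponent $1/k$ is that of random search. For any $(B,\theta)$-smooth $h$, a ball of constant radius has $\nu$-measure at least $1-\eta$. Partition it into $O(\varepsilon^{-k})$ pieces of diameter $\varepsilon$. Outside a set of measure $2\eta$, the maximizer lies in a piece of measure $\Omega(\varepsilon^k)$. Uniform sampling finds that piece with constant probability in $O(\varepsilon^{-k})$ evaluations.

## Conclusion

We have determined which Gevrey classes of unknown feature maps allow fast optimization independently of the ambient dimension, for $k\ge2$ features of bounded density and typical maximizers. Up to and including the exponent $3/2$, random charts recover the rates of optimistic optimization in the feature space without estimating the features. Above $3/2$, the exponent of random search cannot be improved uniformly in $D$.

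The study is theoretical, and its constants may be very large. The only non-explicit one is $s_0$ in Theorem 1. An effective bound on it would make Theorem 2 fully quantitative.
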